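# Optimal Subgraph-wise Sampling for GNN Training via Tangent Message Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgraph-wise sampling trains a graph neural network (GNN) by processing one of $B$ parts of the graph at a time, with stored values standing in for the rest. Local message compensation (LMC) is proved to reach an $\varepsilon$-stationary point in $O(\varepsilon^{-6})$ iterations for convolutional GNNs and $O(\varepsilon^{-4})$ iterations for recurrent GNNs. Full-batch gradient descent needs $O(B\varepsilon^{-2})$ mini-batch evaluations. We determine the optimal number of evaluations. For embeddings of width $d$, it is

$$\Theta\Big(\sqrt B\,\varepsilon^{-2}+B\sqrt{\min\{d,1/\varepsilon\}}\;\varepsilon^{-3/2}\Big).$$

The upper bound is attained by a new method, tangent message compensation (TMC). TMC extrapolates stored embeddings along stored Jacobians and corrects the residual with stored backward variables, so that its gradient bias is of second order in the staleness. It needs only Lipschitz first derivatives and covers both kinds of GNN. The lower bound holds for all randomized algorithms that access the network through local evaluations and vector-Jacobian products.

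## 1 Introduction

A GNN computes the embedding of each node from the embeddings of its neighbors, and repeats this several times. The loss of a small set of nodes may therefore depend on most of the graph, which is known as *neighbor explosion*. Subgraph-wise sampling avoids it by splitting the nodes into $B$ parts and working on one part and its immediate neighbors at a time.

The missing messages bias the gradient. LMC [1], [2] replaces them by historical values in both the forward and the backward pass. Its main theorems give $\mathbb E|\nabla\mathcal L|\le\varepsilon$ after $O(\varepsilon^{-6})$ iterations for convolutional GNNs (ConvGNNs) and $O(\varepsilon^{-4})$ iterations for recurrent GNNs (RecGNNs), with constants that depend on the size of the graph. Later work reaches $O(\varepsilon^{-4})$ for ConvGNNs under an additional structural hypothesis [3].

A better exponent alone would not settle the problem. Gradient descent, run part by part and layer by layer, already needs only $O(B\varepsilon^{-2})$ mini-batch evaluations. On a graph without edges, variance reduction needs $O(B+\sqrt B\varepsilon^{-2})$ [4]. The question is how much of this saving survives when the parts exchange messages.

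In this paper, we answer this question up to constant factors. Let

$$N^*(B,d,\varepsilon)=\sqrt B\,\varepsilon^{-2}+B\sqrt{\min\{d,1/\varepsilon\}}\;\varepsilon^{-3/2}.\tag{1}$$

We propose **T**angent **M**essage **C**ompensation (TMC) and show that it needs $O(N^*)$ mini-batch queries on every graph and every partition (Theorems 2 and 3). This count includes all queries spent on refreshing historical values. We then show that every algorithm needs $\Omega(N^*)$ queries (Theorem 4).

| Method | Mini-batch evaluations | Remark |
|---|---|---|
| LMC [1], ConvGNNs | $O(\varepsilon^{-6})$ | constants depend on the graph size |
| LMC [1], RecGNNs | $O(\varepsilon^{-4})$ local fixed-point solves | constants depend on the graph size |
| TOP [3] | $O(\varepsilon^{-4})$ | assumes message invariance |
| Gradient descent | $O(B\varepsilon^{-2})$ | |
| **TMC** | $O(N^*)$ | optimal in $B$, $d$ and $\varepsilon$ |

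For $\varepsilon\le1/d$, TMC improves on $B\varepsilon^{-2}$ by a factor of order $\min\{\sqrt B,(d\varepsilon)^{-1/2}\}$. For $\varepsilon\le1/(dB)$, it matches the complexity of a graph without edges. For $d\ge1/\varepsilon$, no method improves on gradient descent in the worst case. The price of the speed-up is one stored Jacobian per node, which we quantify in Section 5.1.1.

## 2 Related Work

We first review known guarantees and then the origins of our techniques.

### 2.1 Convergence Guarantees for Scalable Training

**Methods with Historical Values.** GAS [5] stores embeddings, and LMC adds stored backward variables. REST [6] inserts extra refresh passes, which improves the constants in the bound of LMC but not its order. IGLU [7] refreshes cached values periodically and needs $O(\varepsilon^{-4})$ mini-batch steps or $O(\varepsilon^{-3})$ full-graph steps. SAT [8] predicts current embeddings with a learned model. TOP [3] avoids histories by assuming that out-of-batch embeddings are a fixed function of in-batch ones. From LMC we take the treatment of the backward pass as message passing with stored variables.

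**Variance-Reduced Methods.** SGCN++ [9] obtains an $\varepsilon^{-2}$ rate for sampling-based training of graph convolutional networks, so this exponent is not new. For coupled compositional finite sums, the $\varepsilon^{-2}$ bound of [10] is linear in the number of tracked blocks, unless the outer gradients are linear. Square-root bounds are known for nested and bilevel averages [11], [12]. These do not directly give (1), because writing a layer as an average of its $B$ blocks multiplies its mean-square Lipschitz constant by $\sqrt B$.

### 2.2 Techniques from Optimization

**Upper Bounds.** Correcting a functional by an adjoint-weighted residual is classical in numerical analysis [13]. Our inner loop is the SARAH estimator [14] with the normalized steps of SPIDER [4]. Refreshing an expensive derivative once every $d$ rounds, at a total overhead of $\sqrt d$, follows the lazy Hessian method [15].

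**Lower Bounds.** We use chains of hidden directions [16] with smooth progress indicators [17]. The term $\sqrt B\varepsilon^{-2}$ is the known finite-sum lower bound [4], recently extended to individually smooth components [18]. We reprove it only for completeness. Likelihood-ratio bounds for adaptive matrix-vector products appear in [19]. To our knowledge, the upper bound (1) and the necessity of its second term are new.

## 3 Preliminaries

We fix notation in Section 3.1, the models in Section 3.2, and the measure of cost in Section 3.3.

### 3.1 Notations

The graph has nodes $[n]=\{1,\dots,n\}$, a nonempty labeled set $\mathcal V_L$, and a partition $\mathcal V_1,\dots,\mathcal V_B$. We write $\overline{\mathcal N}(\mathcal S)$ for a set $\mathcal S$ together with its neighbors. All parameters are collected in $\theta\in\mathbb R^p$, and training starts at $\theta=0$. Embeddings form a matrix $\mathbf H=(\mathbf h_1,\dots,\mathbf h_n)\in\mathbb R^{d\times n}$.

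The Euclidean norm is $|\cdot|$. Fix $s\in[2,\infty]$, and let $\|\mathbf H\|$ be the $\ell_s$ norm of $(|\mathbf h_1|,\dots,|\mathbf h_n|)$. Its dual is $\|\cdot\|_*$. The case $s=2$ is the Frobenius norm used in [1]. Pairs $Y=(\theta,\mathbf H)$ have norm $|\theta|+\|\mathbf H\|$. Derivatives are denoted by $\partial$, and linear maps carry the induced operator norms.

### 3.2 Graph Neural Networks

A *layer* is a differentiable map $f=(f_1,\dots,f_n)$ in which $f_i(\theta,\mathbf H)\in\mathbb R^d$ reads only the columns in $\overline{\mathcal N}(\{i\})$. Node and edge features are absorbed into $f_i$. The loss is

$$\ell(\theta,\mathbf H)=\frac1{|\mathcal V_L|}\sum_{i\in\mathcal V_L}\ell_i(\theta,\mathbf h_i).$$

A RecGNN is defined by

$$\mathbf H^*(\theta)=f(\theta,\mathbf H^*(\theta)),\qquad \mathcal L(\theta)=\ell(\theta,\mathbf H^*(\theta)).\tag{2}$$

An $L$-layer ConvGNN starts from a fixed $\mathbf H^0$, sets $\mathbf H^l=f^l(\theta,\mathbf H^{l-1})$, and has $\mathcal L(\theta)=\ell(\theta,\mathbf H^L)$. Its layers may or may not share parameters.

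### 3.3 Mini-batch Queries

A *query* specifies a part $b$, a point $(\theta,\mathbf H)$, and vectors $\mathbf v_i\in\mathbb R^d$. For each $i\in\overline{\mathcal N}(\mathcal V_b)$ it returns, at that point, $f_i$ and the vector-Jacobian product $(\partial f_i)^\top\mathbf v_i$. For labeled $i$ it also returns $\ell_i$ and $\partial\ell_i$. For a ConvGNN, a query does this once for each layer.

A query is thus one local forward and backward evaluation. TMC uses only the answers for $i\in\mathcal V_b$. We include the neighbors to make the lower bound stronger.

## 4 Message Passing for Derivatives

In this section, we consider a RecGNN with a contractive layer. Section 5.2 reduces ConvGNNs to this case.

### 4.1 Backward and Tangent Passes

Define the Jacobian $\mathbf J^*=\partial\mathbf H^*(\theta)$ and the backward variables $\mathbf V^*(\theta)$. With all derivatives taken at $(\theta,\mathbf H^*(\theta))$, they are the solutions of

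$$\mathbf J^*=\partial_\theta f+(\partial_{\mathbf H}f)\,\mathbf J^*,\qquad \mathbf V^*=\nabla_{\mathbf H}\ell+(\partial_{\mathbf H}f)^\top\mathbf V^*.\tag{3}$$

Implicit differentiation gives

$$\nabla\mathcal L=\nabla_\theta\ell+(\partial_\theta f)^\top\mathbf V^*.\tag{4}$$

Both equations in (3) couple only adjacent nodes.

### 4.2 The Compensated Objective

Let $\overline{\mathbf H},\overline{\mathbf J},\overline{\mathbf V}$ be stored approximations of $\mathbf H^*,\mathbf J^*,\mathbf V^*$ at an *anchor* $\bar\theta$. Define

$$\widehat{\mathbf H}(\theta)=\overline{\mathbf H}+\overline{\mathbf J}(\theta-\bar\theta),\qquad \Lambda(\theta)=\ell(\theta,\widehat{\mathbf H}(\theta))+\big\langle\overline{\mathbf V},\,f(\theta,\widehat{\mathbf H}(\theta))-\widehat{\mathbf H}(\theta)\big\rangle.$$

Unlike $\mathcal L$, the function $\Lambda$ is a sum of local terms. We have $\Lambda=\sum_b\Lambda_b$, where

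$$\Lambda_b(\theta)=\frac1{|\mathcal V_L|}\sum_{i\in\mathcal V_b\cap\mathcal V_L}\ell_i(\theta,\widehat{\mathbf h}_i(\theta))+\sum_{i\in\mathcal V_b}\big\langle\overline{\mathbf v}_i,\,f_i(\theta,\widehat{\mathbf H}(\theta))-\widehat{\mathbf h}_i(\theta)\big\rangle.\tag{5}$$

Computing $\nabla\Lambda_b(\theta)$ takes one query and the stored values on $\overline{\mathcal N}(\mathcal V_b)$.

## 5 Tangent Message Compensation

TMC alternates between refreshing the stored values and running variance-reduced steps on $\Lambda$. We treat RecGNNs in Section 5.1 and ConvGNNs in Section 5.2.

### 5.1 TMC for RecGNNs

#### 5.1.1 Methodology

**Update of $\overline{\mathbf H}$ and $\overline{\mathbf V}$.** A *sweep* performs the simultaneous updates

$$\overline{\mathbf H}\leftarrow f,\qquad\overline{\mathbf V}\leftarrow\nabla_{\mathbf H}\ell+(\partial_{\mathbf H}f)^\top\overline{\mathbf V},\tag{6}$$

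with the right-hand sides evaluated at the old $(\bar\theta,\overline{\mathbf H})$. It processes the parts one at a time, accumulates the results in a new table, and costs $B$ queries.

**Update of $\overline{\mathbf J}$.** A *Jacobian sweep* performs (6) and, at the same point,

$$\overline{\mathbf J}\leftarrow\partial_\theta f+(\partial_{\mathbf H}f)\,\overline{\mathbf J}.\tag{7}$$

It costs $dB$ queries, since $d$ vector-Jacobian products determine each $\partial f_i$.

**Mini-batch Gradients.** Part $b$ is sampled with probability $\pi_b=(\mu_b+\nu_b)/2$, where

$$\mu_b=\frac{|\mathcal V_b\cap\mathcal V_L|}{|\mathcal V_L|},\qquad\nu_b=\frac{\sum_{i\in\mathcal V_b}|\overline{\mathbf v}_i|}{\sum_i|\overline{\mathbf v}_i|}.$$

We set $\nu_b=1/B$ if $\overline{\mathbf V}=0$. Note that $\pi_b=0$ implies $\Lambda_b\equiv0$.

> **Algorithm 1 (TMC).** Input: a step length $\eta$ and integers $D,m,E,S,S_0$.
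>
> Set $\theta,\bar\theta,\overline{\mathbf H},\overline{\mathbf J},\overline{\mathbf V}$ to zero. For each epoch $e=0,\dots,E-1$:
>
> 1. Set $\overline{\mathbf H}\leftarrow\widehat{\mathbf H}(\theta)$ and then $\bar\theta\leftarrow\theta$.
> 2. Run $S$ sweeps, or $S_0$ sweeps if $e=0$. Use Jacobian sweeps if $D=d$ and $D$ divides $e$.
> 3. Set $\theta_0=\theta$ and $\mathbf g_0=\sum_b\nabla\Lambda_b(\theta_0)$.
> 4. For $k=0,\dots,m-1$, set $\theta_{k+1}=\theta_k-\eta\,\mathbf g_k/|\mathbf g_k|$, with no move if $\mathbf g_k=0$. Then draw $b\sim\pi$ and set $\mathbf g_{k+1}=\mathbf g_k+\big(\nabla\Lambda_b(\theta_{k+1})-\nabla\Lambda_b(\theta_k)\big)/\pi_b$.
> 5. Set $\theta\leftarrow\theta_m$.
>
> Output $\theta^{\rm out}$, drawn uniformly from the points $\theta_0,\dots,\theta_{m-1}$ of all epochs.

**Time Complexity.** Besides its queries, a step on part $b$ applies $\overline{\mathbf J}$ and its transpose in $O(|\overline{\mathcal N}(\mathcal V_b)|\,dp)$ operations. A Jacobian sweep takes $O(d^2p)$ further operations per node and edge. For a fixed architecture, the work per query is therefore linear in the size of the local subgraph, as it is for LMC, but with a larger constant.

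**Space Complexity.** TMC stores $O(ndp)$ numbers, compared with $O(nd)$ for LMC. Only the entries on $\overline{\mathcal N}(\mathcal V_b)$ are active at any time. If $D<d$, then $\overline{\mathbf J}$ stays zero and need not be stored.

#### 5.1.2 Theoretical Results

Theorem 1 bounds the gradient bias, and Theorem 2 gives the rate. Their proofs are in Appendix A.

**Assumption 1.** There are $\gamma,G\ge1$ and $\kappa\in(0,1)$ such that:

1. $\|\partial_\theta f\|\le\gamma$, $\|\partial_{\mathbf H}f\|\le\kappa$ and $\|\nabla_{\mathbf H}\ell\|_*\le\gamma$ everywhere.
2. $\|\partial f_i(Y)-\partial f_i(Y')\|\le\gamma n^{-1/s}\|Y-Y'\|$ for all $i,Y,Y'$.
3. $|\mathcal V_L|^{-1}\sum_{i\in\mathcal V_L}\|\partial\ell_i(Y)-\partial\ell_i(Y')\|^2\le\gamma^2\|Y-Y'\|^2$ for all $Y,Y'$.
4. $\mathcal L(0)-\inf\mathcal L\le G$ and $\|\mathbf H^*(0)\|\le G$.

**Remark 1.** This is the order of smoothness assumed in [1]: Lipschitz layers, Lipschitz first derivatives, and contraction for RecGNNs. We state the bounds globally and jointly in $(\theta,\mathbf H)$, and we assume nothing about the iterates.

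The factor $n^{-1/s}$ is a normalization that can be absorbed into $\gamma$ on any fixed graph. For $s=\infty$ the constants need not grow with the graph. An example is $f_i=u(\theta,\mathbf h_i,\sum_jA_{ij}\,g(\theta,\mathbf h_j))$, where $\sum_j|A_{ij}|\le1$ and $u,g$ have bounded first and second derivatives.

Define the constants

$$a=\frac\gamma{1-\kappa},\qquad M=\gamma(1+a)^2,\qquad\Gamma=\frac M{1-\kappa},\qquad\beta=2\gamma\Gamma,$$

and the errors

$$e_H(\theta)=\|\widehat{\mathbf H}(\theta)-\mathbf H^*(\theta)\|,\quad e_J(\theta)=\|\overline{\mathbf J}-\mathbf J^*(\theta)\|,\quad e_V(\theta)=\|\overline{\mathbf V}-\mathbf V^*(\theta)\|_*.$$

**Theorem 1.** *Under Assumption 1, if $\|\overline{\mathbf J}\|\le a$ and $\|\overline{\mathbf V}\|_*\le a$, then for every $\theta$,*

$$|\nabla\Lambda(\theta)-\nabla\mathcal L(\theta)|\le M\,e_H(\theta)+2\,e_J(\theta)\,e_V(\theta).$$

If the stored values are exact at the anchor, the bias is $O(|\theta-\bar\theta|^2)$. The product $e_Je_V$ also allows the expensive table $\overline{\mathbf J}$ to be much staler than the cheap table $\overline{\mathbf V}$.

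**Theorem 2.** *Let Assumption 1 hold and $\varepsilon\in(0,1]$. Set*

$$D=\min\Big\{d,\Big\lceil\frac{25a^2}\varepsilon\Big\rceil\Big\},\quad m=\min\Big\{B,\Big\lceil\frac1{D\varepsilon}\Big\rceil\Big\},\quad\eta=\frac\varepsilon{60a\Gamma\sqrt m},\quad E=\Big\lceil\frac{2G}{m\eta\varepsilon}\Big\rceil.$$

*Let $S$ and $S_0$ be the least positive integers with*

$$6\Gamma S\kappa^{S-1}\le1,\qquad200a\Gamma^2G\,S_0\kappa^{S_0-1}\le\varepsilon.$$

*Then Algorithm 1 satisfies $\mathbb E|\nabla\mathcal L(\theta^{\rm out})|\le\varepsilon$ and makes at most $C\,N^*(B,d,\varepsilon)$ queries, where $C$ depends only on $\gamma,\kappa,G$.*

### 5.2 TMC for ConvGNNs

For ConvGNNs we need no contraction.

**Assumption 2.** Every layer $f^l$ and the loss satisfy items 1–3 of Assumption 1, with $\kappa$ replaced by $\gamma$. Moreover, $\mathcal L(0)-\inf\mathcal L\le G$, and $\|\mathbf H^l\|\le G$ at $\theta=0$ for all $l\in[L]$.

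Let $c=2L\gamma$. We stack the rescaled embeddings $\widetilde{\mathbf H}^l=c^{-l}\mathbf H^l$, $l\in[L]$, into one embedding of width $Ld$. With $\widetilde{\mathbf H}^0=\mathbf H^0$, the stack is the fixed point of

$$\tilde f(\theta,\widetilde{\mathbf H})=\Big(c^{-l}f^l\big(\theta,c^{l-1}\widetilde{\mathbf H}^{l-1}\big)\Big)_{l=1}^L.\tag{8}$$

We apply Algorithm 1 to $\tilde f$ and the loss $\ell(\theta,c^L\widetilde{\mathbf H}^L)$.

**Theorem 3.** *Under Assumption 2, for every $\varepsilon\in(0,1]$, TMC achieves $\mathbb E|\nabla\mathcal L(\theta^{\rm out})|\le\varepsilon$ with at most $C\,N^*(B,d,\varepsilon)$ queries, where $C$ depends only on $\gamma,L,G$.*

## 6 Optimality

The next theorem, proved in Appendix B, shows that neither term of (1) can be improved.

**Theorem 4.** *There are absolute constants $\gamma,G\ge1$ and $c_*,\varepsilon_0>0$ with the following property. For all $s\in[2,\infty]$, integers $B,d\ge1$ and $\varepsilon\le\varepsilon_0$, there are a graph with $B$ parts, a dimension $p$, and a random RecGNN of width $d$ satisfying Assumption 1 with $\kappa=1/2$, such that every randomized algorithm making at most $c_*N^*(B,d,\varepsilon)$ queries has*

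$$\mathbb E|\nabla\mathcal L(\theta^{\rm out})|>\varepsilon.$$

*The same holds for three-layer ConvGNNs with shared parameters under Assumption 2.*

**Remark 2.** As usual for such bounds, $p$ grows as $\varepsilon$ decreases. The node maps are black boxes, so the theorem does not cover methods that exploit the inside of a particular aggregator, such as neighbor sampling within a sum.

## 7 Conclusion

We have shown that the mini-batch query complexity of training smooth GNNs is given by (1). This improves both convergence theorems of [1] and the $B\varepsilon^{-2}$ bound of gradient descent. The improvement comes from a new algorithm, and we make no claim about the exact rate of LMC itself. Our results are theoretical. Whether compressed Jacobians can make TMC competitive in memory and running time remains open.

## Appendix A: Proofs for TMC

Assumption 1 holds in Sections A.1–A.4. By item 2, $\partial f$ is $\gamma$-Lipschitz. By item 3 and Jensen's inequality, so is $\partial\ell$.

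### A.1 Differences between exact values

**Lemma 1.** *We have $\|\mathbf J^*\|\le a$ and $\|\mathbf V^*\|_*\le a$. Both are $\Gamma$-Lipschitz in $\theta$, and $\nabla\mathcal L$ is $\beta$-Lipschitz.*

*Proof.* The contraction principle and the implicit function theorem show that $\mathbf H^*$ exists and is continuously differentiable. The norm bounds follow from (3).

Let $t=|\theta-\theta'|$. The points $(\theta,\mathbf H^*(\theta))$ and $(\theta',\mathbf H^*(\theta'))$ are within $(1+a)t$ of each other. Subtracting the equations (3) at these points gives

$$\|\mathbf J^*(\theta)-\mathbf J^*(\theta')\|\le Mt+\kappa\|\mathbf J^*(\theta)-\mathbf J^*(\theta')\|,$$

and the same inequality for $\mathbf V^*$ in the dual norm. Both differences are therefore at most $\Gamma t$. By (4), the gradients differ by at most $Mt+\gamma\Gamma t\le\beta t$. ∎

### A.2 Proof of Theorem 1: bias of the compensated gradient

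Fix $\theta$ and a unit vector $\xi\in\mathbb R^p$. Define

$$\Pi(Y)=\partial\ell(Y)(\xi,\overline{\mathbf J}\xi)+\big\langle\overline{\mathbf V},\,\partial f(Y)(\xi,\overline{\mathbf J}\xi)-\overline{\mathbf J}\xi\big\rangle.$$

Then $\langle\nabla\Lambda(\theta),\xi\rangle=\Pi(\theta,\widehat{\mathbf H}(\theta))$. The function $\Pi$ is Lipschitz with constant $(\gamma+a\gamma)(1+a)=M$. Replacing its argument by $Y^*=(\theta,\mathbf H^*(\theta))$ thus changes its value by at most $Me_H(\theta)$.

Put $\mathbf X=(\overline{\mathbf J}-\mathbf J^*(\theta))\xi$. At $Y^*$, the equations (3) give

$$\partial f\,(\xi,\overline{\mathbf J}\xi)-\overline{\mathbf J}\xi=-(I-\partial_{\mathbf H}f)\mathbf X,$$

$$\partial\ell\,(\xi,\overline{\mathbf J}\xi)=\langle\nabla\mathcal L,\xi\rangle+\langle\nabla_{\mathbf H}\ell,\mathbf X\rangle=\langle\nabla\mathcal L,\xi\rangle+\langle\mathbf V^*,(I-\partial_{\mathbf H}f)\mathbf X\rangle.$$

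Hence

$$\Pi(Y^*)-\langle\nabla\mathcal L,\xi\rangle=\langle\mathbf V^*-\overline{\mathbf V},(I-\partial_{\mathbf H}f)\mathbf X\rangle.$$

The right-hand side has absolute value at most $2e_V(\theta)e_J(\theta)$. ∎

### A.3 Errors of historical values and mini-batch gradients

**Lemma 2.** *Sweeps preserve the bounds $\|\overline{\mathbf J}\|\le a$ and $\|\overline{\mathbf V}\|_*\le a$. Let $e^0_H,e^0_J,e^0_V$ be the errors at the anchor before $S$ sweeps, and let $\kappa_S=S\kappa^{S-1}$. Afterwards,*

$$e_H\le\kappa_Se_H^0,\qquad e_V\le\kappa_S\big(e_V^0+\gamma(1+a)e_H^0\big).$$

*For Jacobian sweeps we also have $e_J\le\kappa_S\big(e_J^0+\gamma(1+a)e_H^0\big)$.*

*Proof.* The first claim follows from $\gamma+\kappa a=a$. Subtracting (2) and (3) from (6) and (7) shows that the errors after one sweep satisfy

$$e_H'\le\kappa e_H,\qquad e_V'\le\kappa e_V+\gamma(1+a)e_H,$$

and, for a Jacobian sweep, $e_J'\le\kappa e_J+\gamma(1+a)e_H$. Iterate these inequalities and use $\kappa^S\le\kappa_S$. ∎

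From now on we use the parameters of Theorem 2. Put

$$\delta=\frac{\sqrt{\varepsilon/D}}{10\Gamma},\qquad\rho=2\Gamma D\delta=\frac{\sqrt{D\varepsilon}}5.$$

Since $D\varepsilon\le26a^2$ and $mD\varepsilon\le1+D\varepsilon\le36a^2$, we have

$$\rho\le2a,\qquad\rho\delta=\frac\varepsilon{50\Gamma},\qquad m\eta=\frac{\sqrt{mD\varepsilon}}{6a}\,\delta\le\delta.\tag{9}$$

In particular, all iterates of an epoch, including the next anchor, lie within $\delta$ of the current anchor.

**Lemma 3.** *After Step 2 of every epoch, each $\theta$ with $|\theta-\bar\theta|\le\delta$ satisfies*

$$e_J(\theta)\le\rho,\qquad e_H(\theta)\le2\rho\delta,\qquad e_V(\theta)\le2\Gamma\delta,\tag{10}$$

*and $|\nabla\Lambda(\theta)-\nabla\mathcal L(\theta)|\le\varepsilon/8$.*

*Proof.* We prove (10) by induction over the epochs, together with the following bounds after Step 2:

$$e_H(\bar\theta)\le\rho\delta,\qquad e_V(\bar\theta)\le\delta,\qquad e_J(\bar\theta)\le\rho/2\ \text{ if Jacobian sweeps were used}.\tag{11}$$

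*First epoch.* Initially $e_H\le G$ and $e_J,e_V\le a$. By Lemma 2, each error in (11) is at most $2\Gamma G\kappa_{S_0}\le\varepsilon/(100a\Gamma)$. By (9), this is at most $\min\{\rho\delta,\delta\}$. Since $\delta\le\rho/2$, (11) holds.

*From (11) to (10).* If $D<d$, then $\overline{\mathbf J}=0$ and $\rho\ge a$, so $e_J\le\rho$. If $D=d$, then $\theta$ is within $D\delta$ of the anchor of the latest Jacobian sweep. Lemma 1 then gives $e_J(\theta)\le\rho/2+\Gamma D\delta=\rho$.

The derivative of $\widehat{\mathbf H}-\mathbf H^*$ is $\overline{\mathbf J}-\mathbf J^*$. Integrating it from $\bar\theta$ to $\theta$ gives $e_H(\theta)\le\rho\delta+\rho\delta$. Finally, $e_V(\theta)\le\delta+\Gamma\delta\le2\Gamma\delta$.

*From (10) to (11) in the next epoch.* Step 1 does not change the function $\widehat{\mathbf H}$, so (10) bounds the errors at the new anchor. We have $\kappa_S\le1/(6\Gamma)$, $a\gamma(1+a)\le\Gamma$ and $\Gamma\delta\le1/10$. Lemma 2 gives

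$$e_H\le2\kappa_S\rho\delta\le\rho\delta,\qquad e_V\le\kappa_S\delta\big(2\Gamma+4a\gamma(1+a)\big)\le\delta,$$

and, for Jacobian sweeps, $e_J\le\kappa_S\rho(1+2\Gamma\delta)\le\rho/2$. This completes the induction.

By Theorem 1, (10) and (9), the bias is at most $2M\rho\delta+4\Gamma\rho\delta\le6\varepsilon/50\le\varepsilon/8$. ∎

**Lemma 4.** *In every epoch and for every $k\le m$, $\ \mathbb E|\mathbf g_k-\nabla\Lambda(\theta_k)|\le\varepsilon/30$.*

*Proof.* Let $t=|\theta-\theta'|$, $Y=(\theta,\widehat{\mathbf H}(\theta))$ and $Y'=(\theta',\widehat{\mathbf H}(\theta'))$. Then $\|Y-Y'\|\le(1+a)t$. The terms $\langle\overline{\mathbf v}_i,\widehat{\mathbf h}_i(\theta)\rangle$ in (5) are affine. Therefore $|\nabla\Lambda_b(\theta)-\nabla\Lambda_b(\theta')|\le x_b+y_b$, where

$$x_b=\frac{1+a}{|\mathcal V_L|}\sum_{i\in\mathcal V_b\cap\mathcal V_L}\|\partial\ell_i(Y)-\partial\ell_i(Y')\|,\qquad y_b=Mt\,n^{-1/s}\sum_{i\in\mathcal V_b}|\overline{\mathbf v}_i|.$$

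We read $0/0$ as $0$. Cauchy–Schwarz and item 3 give $\sum_bx_b^2/\mu_b\le M^2t^2$. Hölder's inequality gives $\sum_i|\overline{\mathbf v}_i|\le n^{1/s}a$, so $y_b\le aMt\,\nu_b$. Hence

$$\sum_b\frac{(x_b+y_b)^2}{\pi_b}\le2\sum_b\Big(\frac{x_b^2}{\mu_b}+\frac{y_b^2}{\nu_b}\Big)\le4a^2M^2t^2=\beta^2t^2.$$

The part $b$ is drawn after $\theta_{k+1}$ is fixed. Thus $\mathbf g_k-\nabla\Lambda(\theta_k)$ is a martingale that starts at zero, and its increments have second moment at most $\beta^2\eta^2$. Its expected norm is at most $\sqrt m\,\beta\eta=\gamma\varepsilon/(30a)\le\varepsilon/30$. ∎

### A.4 Proof of Theorem 2: convergence for RecGNNs

*Accuracy.* For $\mathbf g\ne0$ we have $\langle\nabla\mathcal L,\mathbf g/|\mathbf g|\rangle\ge|\nabla\mathcal L|-2|\mathbf g-\nabla\mathcal L|$. With Lemma 1 this gives

$$\mathcal L(\theta_{k+1})\le\mathcal L(\theta_k)-\eta|\nabla\mathcal L(\theta_k)|+2\eta|\mathbf g_k-\nabla\mathcal L(\theta_k)|+\frac{\beta\eta^2}2.$$

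The inequality also holds when $\mathbf g_k=0$. Sum it over all $mE$ steps, and use Lemmas 3 and 4 and $\beta\eta\le\varepsilon/30$:

$$\mathbb E|\nabla\mathcal L(\theta^{\rm out})|\le\frac G{\eta mE}+2\Big(\frac\varepsilon8+\frac\varepsilon{30}\Big)+\frac\varepsilon{60}\le\frac\varepsilon2+\frac\varepsilon3\le\varepsilon.$$

*Cost.* The sweeps of the first epoch cost at most $S_0DB$ queries. Later ordinary sweeps cost at most $SBE$. Later Jacobian sweeps occur only if $D=d$, and then in at most $E/d$ epochs, so they also cost at most $SBE$. Steps 3 and 4 cost at most $(B+2m)E\le3BE$.

Since $m\le2/\varepsilon$, we have $E=O(m^{-1/2}\varepsilon^{-2})$. Also $m^{-1/2}\le B^{-1/2}+\sqrt{D\varepsilon}$. Therefore

$$BE=O\big(\sqrt B\,\varepsilon^{-2}+B\sqrt D\,\varepsilon^{-3/2}\big).$$

Finally, $S_0=O(\log(2/\varepsilon))$ and $D=O(\min\{d,1/\varepsilon\})$, so $S_0D=O(\sqrt D\,\varepsilon^{-3/2})$. The total is $O(N^*)$. ∎

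### A.5 Proof of Theorem 3: convergence for ConvGNNs

A stacked matrix satisfies $\max_l\|\widetilde{\mathbf H}^l\|\le\|\widetilde{\mathbf H}\|\le\sum_l\|\widetilde{\mathbf H}^l\|$. For the map (8), this gives

$$\|\partial_{\widetilde{\mathbf H}}\tilde f\|\le L\gamma/c=1/2,\qquad\|\partial_\theta\tilde f\|\le\gamma\sum_lc^{-l}\le\gamma.$$

The derivative of $\tilde f_i$ has Lipschitz constant at most $\gamma n^{-1/s}\sum_lc^{l-2}\le\gamma c^Ln^{-1/s}$. Rescaling multiplies the gradient bound of the loss by $c^L$ and its smoothness constant by at most $c^{2L}$. At $\theta=0$, the fixed point has norm at most $\sum_lc^{-l}G\le G$.

Thus Assumption 1 holds with $\gamma c^{2L}$ in place of $\gamma$, with $\kappa=1/2$, and with width $Ld$. The objective is unchanged, and one query to the ConvGNN answers one query to $\tilde f$. Theorem 2 applies. ∎

## Appendix B: Proof of the Lower Bound

We build a chain of stages, each with a hidden descent direction. To see a direction, the algorithm must present an approximation of that stage's *key*. Each key is spread over all $B$ parts, and we show that the keys cost $\Omega(B)$ queries each on average.

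Symbols introduced here are local to this appendix. Constants in $O(\cdot)$ are absolute. In Sections B.1 and B.2 they do not depend on the large absolute constant $r_0$ chosen there. A map is *$t$-regular* if its derivative has norm $O(t)$ and is $O(t)$-Lipschitz.

### B.1 A chain with short and long stages

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Define

$$\chi(t)=\psi(2-t),\qquad\varphi(\alpha)=\int_0^\alpha\psi(6-|t|)\,dt,\qquad A(v)=\sqrt{1+|v|^2}.$$

Then $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Also $|\varphi|\le6$, and $\varphi'=1$ on $[-5,5]$.

Let $T,D,p_0$ be positive integers, let $r\ge r_0\ge1$, and put $R=3Dr$. The *stages* are the pairs $\tau=(t,k)\in[T]\times[D]$ in lexicographic order, and $t$ is the *group* of $\tau$. The length of $\tau$ is $r_\tau=r$ if $k<D$, and $r_\tau=R$ if $k=D$.

Each stage has a variable $w_\tau\in\mathbb R^{p_0}$ and a hidden unit vector $u_\tau$. Put

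$$\alpha_\tau=\langle u_\tau,w_\tau\rangle,\qquad\xi_\tau=\alpha_\tau-\tfrac12A(w_\tau),\qquad x_\tau=\xi_\tau/r_\tau.$$

The following penalties vanish when group $t$, respectively stage $\tau=(t,k)$, is the next to be traversed:

$$U_t=\sum_{t'<t}(4-x_{t',D})_+^2+(x_{t,D}-1)_+^2,\qquad U_\tau=U_t+\sum_{k'<k}(4-x_{t,k'})_+^2+(x_\tau-1)_+^2.$$

Let $\rho_\tau(\xi)=\int_0^\xi\psi(v)\psi(4r_\tau+1-v)\,dv$. This function vanishes for $\xi\le0$ and has slope $1$ on $[1,4r_\tau]$. For $w=(w_\tau)_\tau$, define

$$F_0=\sum_\tau\big[A(w_\tau)-4\rho_\tau(\xi_\tau)\big],\qquad P_\tau=2\chi(2U_\tau)\varphi(\alpha_\tau),\qquad F=F_0-\sum_\tau P_\tau,$$

$$Z(w)=\Big(R\sum_t\chi(U_t)\,e_t,\ \ r\sum_{t,k}\chi(U_{t,k})\,e_k\Big)\in\mathbb R^T\times\mathbb R^D,\qquad z_\tau=(Re_t,\,re_k).$$

Here $e_t$ and $e_k$ are standard basis vectors.

**Lemma 5.** *If $r_0$ is large enough, the following hold.*

*(a) The maps $Z$ and $P_\tau$ are $1$-regular. The $P_\tau$ are bounded and have pairwise disjoint closed supports, and $Z=z_\tau$ on the support of $P_\tau$. The gradient $\nabla F_0$ is $O(1)$-Lipschitz and has norm $O(\sqrt{TD})$. Moreover, $F_0(0)=TD$ and $\inf F_0\ge-O(TDr)$.*

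*(b) If $\xi_{T,D}(w)<0$, then $|\nabla F(w)|\ge1/2$.*

*(c) Suppose $\xi_\tau(w)<0$ for all $\tau\ge\tau_0$. Then, near $w$, $P_\tau=0$ for all $\tau>\tau_0$. Also near $w$, the maps $F_0$, $Z$ and $P_\tau$ for $\tau<\tau_0$ are unchanged if every $\xi_{\tau'}$ with $\tau'\ge\tau_0$ is replaced by $-1$.*

*Proof.* (a) Let $\tau=(t,k)<\tau'$. Put $\tau''=\tau$ if the two stages are in the same group, and $\tau''=(t,D)$ otherwise. Then

$$U_\tau\ge(x_{\tau''}-1)_+^2,\qquad U_{\tau'}\ge(4-x_{\tau''})_+^2.\tag{12}$$

Since $1+\sqrt2<4-\sqrt2$, the closed sets $\{U_\tau\le2\}$ are pairwise disjoint. The same argument applies to the sets $\{U_t\le2\}$. Thus, near any point, each sum in $Z$ has at most one nonzero term. On the support of $P_\tau$ we have $U_t\le U_\tau\le1$, so $Z=z_\tau$.

As a function of $x$, each penalty $U$ satisfies $|\nabla U|^2\le8U$ and has a $4$-Lipschitz gradient. Hence $\chi(U)$ and $\chi(2U)$ are $1$-regular in $x$. The map $w\mapsto x$ acts blockwise and is $(1/r)$-regular. Its coordinates $(x_{t,D})_t$, which are the only ones in $U_t$, form a $(1/R)$-regular map. So $\chi(U_\tau)$ and $\chi(2U_\tau)$ are $(1/r)$-regular in $w$, and $\chi(U_t)$ is $(1/R)$-regular. This proves the claims on $Z$ and $P_\tau$.

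The claims on $F_0$ follow from its separability, $0\le\rho_\tau\le4r_\tau+1$, and $\sum_\tau r_\tau\le4TDr$.

(b) Let $t$ be the first group with $x_{t,D}<4$. If $x_{t,D}>1$, take $\tau=(t,D)$. Otherwise let $\tau$ be the first stage of group $t$ with $x_\tau<4$. Then either $1\le\xi_\tau<4r_\tau$, or $\xi_\tau<1$ and $U_\tau=0$.

Differentiating the cutoffs contributes only $O(1/r)$ to $\nabla F$. Up to this error,

$$\nabla_{w_\tau}F=c_1\frac{w_\tau}{A(w_\tau)}-c_2u_\tau,\qquad c_1=1+2\rho_\tau'(\xi_\tau),\quad c_2=4\rho_\tau'(\xi_\tau)+2\chi(2U_\tau)\varphi'(\alpha_\tau).$$

If $1\le\xi_\tau<4r_\tau$, or if $U_\tau=0$ and $|w_\tau|\le5$, then $c_2-c_1\ge1$. The displayed vector then has norm at least $1$.

In the remaining case, $\xi_\tau<1$ and $|w_\tau|>5$. Then $\alpha_\tau<\frac32+\frac12|w_\tau|\le0.8|w_\tau|$. Since $c_2\ge0$, the norm is at least $0.6\,c_1|w_\tau|/A(w_\tau)>0.58$. Choose $r_0$ so that the error is at most $0.08$.

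(c) If $\xi_\tau<0$, then $\rho_\tau(\xi_\tau)=0$ and $(x_\tau-1)_+=0$. Moreover, every penalty containing $(4-x_\tau)_+^2$ exceeds $16$, so its cutoff vanishes. These facts do not depend on the negative value of $\xi_\tau$, which proves the second claim. The first follows from (12) applied to $\tau_0<\tau$. ∎

We draw the $u_\tau$ independently and uniformly from $\{\pm p_0^{-1/2}\}^{p_0}$. For each fixed $w$, Hoeffding's inequality gives

$$\mathbb P\big(\xi_\tau(w)\ge0\big)\le e^{-p_0/8}.\tag{13}$$

### B.2 Locking the stages with keys

Define $\sigma>0$ by $128\sigma^2=e^{-21}$. For $t\in[T]$ and $j\in[B]$, let $K_{t,j}$ and $W_{t,j}$ be $D\times D$ matrices, and put

$$Q_{t,j}=K_{t,j}+\sigma W_{t,j}.$$

Let $\Omega$ be the condition that all $K_{t,j}$ and $W_{t,j}$ have spectral norm at most $4$. The *key* of stage $\tau=(t,k)$ is $(K_{t,j}e_k)_{j\in[B]}$.

For $z=(z',z'')\in\mathbb R^T\times\mathbb R^D$, define

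$$q_j(z)=\frac1r\sum_t\chi\Big(\frac{|z-(Re_t,0)|^2}{(Dr)^2}\Big)\,Q_{t,j}z''.$$

The summands are supported in disjoint closed balls of radius $\sqrt2Dr$, on which $|z''|\le\sqrt2Dr$. Under $\Omega$, the product rule gives

$$\|\partial q_j\|=O\Big(\frac1r\Big),\qquad\|\partial^2q_j\|=O\Big(\frac1{Dr^2}\Big),\qquad q_j(z_{t,k})=Q_{t,j}e_k.\tag{14}$$

We measure $y=(y_1,\dots,y_B)\in(\mathbb R^D)^B$ in the norm $(B^{-1}\sum_j|y_j|^2)^{1/2}$. Let $\Delta_\tau(y)$ be the distance in this norm from $y$ to the key of $\tau$. Define

$$\Phi(w,z,y)=F_0(w)+A(z-Z(w))-\sum_\tau P_\tau(w)\,\chi\Big(\frac{\Delta_\tau(y)^2}{64\sigma^2}\Big),\qquad\Psi(w,z)=\Phi(w,z,q(z)),$$

where $q=(q_1,\dots,q_B)$. We say that $y$ *matches* $\tau$ if $\Delta_\tau(y)^2\le128\sigma^2$. If $y$ does not match $\tau$, the term containing $P_\tau$ vanishes near $y$.

By Lemma 5(a), the derivative of $\Phi$ is $O(1)$-Lipschitz. It has norm $O(1)$ in $y$ and $O(\sqrt{TD})$ in $(w,z)$. Since $|Z(0)|=O(Dr)$, we also have $|\Psi(0)|=O(TDr)$ and $\inf\Psi\ge-O(TDr)$.

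**Lemma 6.** *There is an absolute constant $c_0\in(0,1/2]$ such that, if $r_0$ is large enough, $\Omega$ holds and $\xi_{T,D}(w)<0$, then $|\nabla\Psi(w,z)|\ge c_0/2$.*

*Proof.* Choose $c_0$ with $c_0\|\partial Z\|\le1/4$ everywhere. If $|z-Z(w)|\ge c_0$, then (14) gives

$$|\nabla_z\Psi|\ge c_0/\sqrt2-O(1/r)\ge c_0/2.$$

Now consider the open set where $|z-Z(w)|<c_0$. Wherever $P_\tau\ne0$ on this set, we have $|z-z_\tau|<1$. By (14), $\Delta_\tau(q(z))\le4\sigma+O(1/r)\le8\sigma$, so the cutoff multiplying $P_\tau$ equals $1$. Hence $\Psi=F(w)+A(z-Z(w))$ on this set. Lemma 5(b) gives $|\nabla_w\Psi|\ge1/2-1/4\ge c_0/2$. ∎

### B.3 The hard network

Put $\lambda=8\varepsilon/c_0$ and

$$D=\min\{d,\lfloor1/\lambda\rfloor\},\qquad r=\frac{r_0}{\sqrt{D\lambda}},\qquad T=\Big\lceil\frac1{Dr\lambda^2}\Big\rceil.$$

We take $\varepsilon_0$ so small that $\lambda\le1/r_0$. Then $r\ge r_0$ and $Dr\lambda^2\le1$, so

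$$TDr\lambda^2\le2,\qquad TD\ge\sqrt D\,\lambda^{-3/2}/r_0.\tag{15}$$

Part $j$ consists of a *leaf*, a *relay* and a *hub*, so $n=3B$. Leaf $j$ is adjacent to relay $j$, and every relay is adjacent to every hub. The hubs are the labeled nodes. The only leaf in $\overline{\mathcal N}(\mathcal V_j)$ is leaf $j$.

Write $\theta=\lambda(w,z)$ and $\omega=n^{-1/s}$. The node maps, padded with zeros to width $d$, are:

- Leaf $j$ outputs $\omega\lambda\,q_j(z)$.
- Relay $j$ outputs half the embedding of leaf $j$.
- Each hub outputs $\omega\lambda^2\Phi(w,z,y)$, where $y_j$ is $2/(\omega\lambda)$ times the first $D$ coordinates of the embedding of relay $j$.

The loss of a hub is the first coordinate of its embedding divided by $\omega$. Thus

$$\mathcal L(\theta)=\lambda^2\Psi(\theta/\lambda).$$

We check Assumption 1 under $\Omega$.

1. Each $\partial_\theta f_i$ has norm $O(\omega/r)$ or $O(\omega\lambda\sqrt{TD})$. Both are $O(\omega)$ by (15), so $\|\partial_\theta f\|=O(1)$. Since $s\ge2$, the linear map $\mathbf H\mapsto y$ has norm $O(1/\lambda)$. So $\partial_{\mathbf H}f$ maps relay columns to hub columns with norm $O(\lambda)$, and leaf columns to relay columns with norm $1/2$. These two blocks have disjoint inputs and disjoint outputs, so $\|\partial_{\mathbf H}f\|\le1/2$ for small $\varepsilon_0$. Also $\|\nabla_{\mathbf H}\ell\|_*=3^{1/s}$.
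2. The derivative of a leaf map has Lipschitz constant $O(\omega/(\lambda Dr^2))=O(\omega)$. That of a hub map has Lipschitz constant $O(\omega)$. The relay maps are linear.
3. The losses are linear.
4. The initial gap and $\|\mathbf H^*(0)\|$ are $O(\lambda^2TDr)=O(1)$.

Under the law $\mathbb P$, all entries of the $K_{t,j}$ and $W_{t,j}$ are independent $\mathcal N(0,1/D)$ variables, independent of $u$. The random instance is drawn from $\mathbb P(\,\cdot\mid\Omega)$.

A $D\times D$ standard Gaussian matrix has expected spectral norm at most $2\sqrt D$ [20, Theorem 7.3.1]. By Markov's inequality, each of our $2BT$ matrices has norm at most $4$ with probability at least $1/2$. Hence

$$\mathbb P(\Omega)\ge4^{-BT}.\tag{16}$$

### B.4 The cost of unlocking the chain

By conditioning on its random seed, we may assume that the algorithm is deterministic. Suppose it makes

$$N\le\sigma^2BTD/16\tag{17}$$

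queries.

**The simulated run.** Initially all stages are *locked*. At each query, if its $y$ matches the first locked stage, we unlock that one stage. We then answer for the hubs using $\Phi$ with two changes for every locked $\tau$: we replace $\xi_\tau$ by $-1$ and delete $P_\tau$. All other answers are exact. This run is defined for arbitrary matrices, whether or not $\Omega$ holds.

Call a query or the output *lucky* if it has $\xi_\tau(w)\ge0$ for some stage $\tau$ that is locked when the point is chosen.

**Lemma 7.** *If the simulated run has no lucky query, it coincides with the real run. For any fixed matrices, the probability of a lucky query or output is at most $(N+1)TD\,e^{-p_0/8}$.*

*Proof.* Consider a query that is not lucky. If no stage is locked, the answer is exact. Otherwise let $\tau_0$ be the first locked stage before the query. By Lemma 5(c), all $P_\tau$ with $\tau>\tau_0$ vanish near $w$. The term containing $P_{\tau_0}$ is either retained, because $y$ matches $\tau_0$, or vanishes near $y$. So the deletions have no effect. By Lemma 5(c), applied to the first stage that remains locked, the replacements have no effect either. Hence the answer is exact.

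The simulated run does not use $u_\tau$ until $\tau$ is unlocked. Thus the event that $\tau$ is locked when the $i$-th point is chosen is determined by the other variables, and so is that point on this event. The bound follows from (13) and a union bound. ∎

Let $\mathcal U$ be the event that the simulated run unlocks all stages. We compare $\mathbb P$ with a law $\mathbb P_0$ under which the leaves carry no information about the keys. Under $\mathbb P_0$, the leaves use $Q_{t,j}=\sigma W_{t,j}$, and everything else is unchanged.

**Lemma 8.** $\mathbb P_0(\mathcal U)\le e^{-9BTD^2}$.

*Proof.* Let $X$ be standard Gaussian in $\mathbb R^h$. Its density is at most $(2\pi)^{-h/2}$. For any $v\in\mathbb R^h$ and $\zeta>0$, Markov's inequality gives

$$\mathbb P\big(|X-v|^2\le\zeta h\big)\le e^{h/2}\,\mathbb E\,e^{-|X-v|^2/(2\zeta)}\le(e\zeta)^{h/2}.$$

Taking $h=BD$ and $\zeta=128\sigma^2$ shows that a fixed $y$ matches a given stage with probability at most $e^{-10BD}$.

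Fix a set of $TD$ times in $[N]$. Consider the *scheduled run*, which unlocks the stages in order at exactly these times, regardless of matching. Under $\mathbb P_0$, the query at which it unlocks $\tau$ depends only on $u$, $W$ and the keys of earlier stages. That query is therefore independent of the key of $\tau$. By successive conditioning, all $TD$ scheduled queries match with probability at most $e^{-10BTD^2}$.

If the simulated run unlocks at exactly these times, it equals the scheduled run and all these queries match. There are at most $2^N\le e^{BTD^2}$ sets of times. ∎

**Lemma 9.** *Fix $u$ and $K$, with every $K_{t,j}$ of spectral norm at most $4$. Then*

$$\mathbb P(\mathcal U\mid u,K)\le\mathbb P_0(\mathcal U\mid u,K)^{1/2}\exp(16ND/\sigma^2).$$

*Proof.* View $Q=(Q_{t,j})$ as one Gaussian vector with covariance $\varsigma^2I$, where $\varsigma^2=\sigma^2/D$. Its mean is $K$ under $\mathbb P$ and $0$ under $\mathbb P_0$.

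Each query reaches one leaf $j$, and its $z$ lies in at most one of the balls, say the $t$-th. So its answer depends on $Q$ only through two products, $Q_{t,j}z''$ and $Q_{t,j}^\top v$. The run is therefore determined by at most $2DN$ adaptively chosen linear measurements of $Q$.

Orthonormalize these measurements as they are made, and discard dependent ones. This gives directions $b_1,b_2,\dots$, each determined by the past. Let $X_i=\langle Q,b_i\rangle$ and $m_i=\langle K,b_i\rangle$. Given the past, $X_i$ has law $\mathcal N(m_i,\varsigma^2)$ under $\mathbb P$ and $\mathcal N(0,\varsigma^2)$ under $\mathbb P_0$. We pad the sequence to length $2DN$ with independent $\mathcal N(0,\varsigma^2)$ variables, for which $m_i=0$. The likelihood ratio is

$$\mathcal R=\exp\Big(\varsigma^{-2}\sum_i\big(m_iX_i-m_i^2/2\big)\Big).$$

We bound $\sum_im_i^2$. For a given $(t,j)$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the vectors $z''$ and $v$ used with $Q_{t,j}$. The projection of $K_{t,j}$ onto the measured subspace is

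$$K_{t,j}\Pi+\Pi'K_{t,j}(I-\Pi).$$

Its squared Frobenius norm is at most $16(\operatorname{rank}\Pi+\operatorname{rank}\Pi')$. Summing over $(t,j)$ gives $\sum_im_i^2\le32N$ in every run. Consequently,

$$\mathcal R^2\le e^{32N/\varsigma^2}\exp\Big(\varsigma^{-2}\sum_i\big(2m_iX_i-2m_i^2\big)\Big).$$

The last factor has mean $1$ under $\mathbb P_0$, by successive conditioning. The claim follows from Cauchy–Schwarz applied to $\mathbb E_0[\mathcal R\,\mathbf 1_{\mathcal U}\mid u,K]$. ∎

### B.5 Proof of Theorem 4

**The second term of (1).** Average Lemma 9 over $u$ and the admissible $K$. Jensen's inequality, Lemma 8 and (17) give

$$\mathbb P(\mathcal U\cap\Omega)\le e^{-4.5BTD^2}\,e^{BTD^2}=e^{-3.5BTD^2}.$$

By (16), $\mathbb P(\mathcal U\mid\Omega)\le(4e^{-3.5})^{BT}<1/4$. Choose $p_0$ so that the bound in Lemma 7 is at most $1/4$ for all $N$ satisfying (17).

Then, with probability at least $1/2$, the real and simulated runs coincide, stage $(T,D)$ remains locked, and the output is not lucky. In that case the output has $\xi_{T,D}<0$. Lemma 6 gives

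$$\mathbb E|\nabla\mathcal L(\theta^{\rm out})|\ge c_0\lambda/4=2\varepsilon.$$

By (15), the budget in (17) is at least an absolute constant times $B\sqrt{\min\{d,1/\varepsilon\}}\,\varepsilon^{-3/2}$.

**The first term of (1).** This term exceeds the second only if $B<1/\varepsilon$, so we assume this. We use the direct-sum construction of [4].

Take $B$ isolated labeled nodes, one in each part, and $f=0$. Write $\theta=(\theta^{(1)},\dots,\theta^{(B)})$ and set

$$\ell_i=\sqrt B\,\lambda^2F^{(i)}(\theta^{(i)}/\lambda).$$

Here the $F^{(i)}$ are independent copies of $F$ with $D=1$, $r=r_0$ and $T=\lceil1/(\sqrt B\lambda^2)\rceil$. The losses depend on disjoint blocks of $\theta$, so item 3 of Assumption 1 holds with an absolute constant. For small $\varepsilon_0$ we have $\sqrt B\lambda^2\le1$, so the initial gap is $O(\sqrt B\lambda^2T)=O(1)$. The other conditions are trivial.

Simulate as before, except that every query to part $i$ unlocks the next stage of copy $i$. The proof of Lemma 7 applies, with $BT$ stages in the union bound. After $N\le BT/2$ queries, at least $B/2$ copies still have their last stage locked. For large $p_0$, no query or output is lucky with probability at least $1/2$. In that case Lemma 5(b) gives

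$$|\nabla\mathcal L(\theta^{\rm out})|^2=\frac{\lambda^2}B\sum_i|\nabla F^{(i)}|^2\ge\frac{\lambda^2}8.$$

Since $\lambda\ge16\varepsilon$, the expected gradient norm exceeds $\varepsilon$. The budget is $BT/2\ge\sqrt B\lambda^{-2}/2$. Choosing the construction that corresponds to the larger term of (1) proves the theorem for RecGNNs.

**ConvGNNs.** In both constructions, three applications of $f(\theta,\cdot)$ take $\mathbf H^0=0$ to $\mathbf H^*(\theta)$. So the ConvGNN with $f^1=f^2=f^3=f$ has the same objective. At $\theta=0$ each of its layers outputs $\mathbf H^*(0)$, so it satisfies Assumption 2. Each of its queries is answered by three queries to $f$. The same bound follows with $c_*$ divided by three. ∎
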